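# LINEARLY INDEPENDENT DOMAINS OF SUBDIFFERENTIALS AND THE LIMITS OF A CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zălinescu proved that, for proper lower semicontinuous convex functions on a Banach space, the sets $\operatorname{dom}\partial f-\operatorname{dom}\partial g$ and $\operatorname{dom}f-\operatorname{dom}g$ have the same strong quasi relative interior. We show that the closed affine hull required by this interior is essential, and so is the norm. Every infinite-dimensional separable Banach space carries a lower semicontinuous convex function whose domain is a dense linear subspace and whose points of subdifferentiability are linearly independent. This independence is generic, for the uniform metric, whenever the domain is $\sigma$-compact and infinite-dimensional and the epigraph contains no line. In every non-normable Fréchet space, the constraint qualification on the domains of the subdifferentials allows a duality gap.

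## 1. Introduction

In 1999 Zălinescu [17] surveyed the conditions under which two convex functions satisfy the Fenchel duality formula

$$\inf\{f(x)+g(x)\mid x\in X\}=\max\{-f^*(x^*)-g^*(-x^*)\mid x^*\in X^*\}.\tag{1}$$

One of his new results concerns the sets

$$D=\operatorname{dom}f-\operatorname{dom}g,\qquad E=\operatorname{dom}\partial f-\operatorname{dom}\partial g .$$

If $X$ is a Banach space and $f,g$ are proper and lower semicontinuous, then ${}^{ic}E={}^{ic}D$. Here ${}^{ic}$ denotes the intrinsic core when the affine hull is closed, and the empty set otherwise. Thus the Attouch–Brézis condition [1] for (1) can be tested on $E$. Moreover, $E$ contains a convex set dense in $D$ as soon as ${}^{ic}D\neq\emptyset$. We ask how much of this remains without a closed affine hull, or without a norm.

Without a closed affine hull, $E$ is still dense in $D$, but it need not contain three collinear points, even if $D$ is a linear subspace. The reason is our main result. Suppose that $X$ is separable, $\operatorname{dom}f$ is $\sigma$-compact and infinite-dimensional, and $\operatorname{epi}f$ contains no line. Then a generic bounded perturbation of $f$, within the lower semicontinuous convex functions, has a *linearly independent* set of points of subdifferentiability (Theorem 9). This applies, for instance, to the Dirichlet integral. Arbitrarily small perturbations with this property also exist for many functions whose domains are not $\sigma$-compact, such as the entropy on $L^1$ (Theorem 8).

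The Attouch–Brézis condition is sufficient for (1) in every Fréchet space. In contrast, we show that the condition $0\in{}^{ic}E$ is sufficient in a Fréchet space only if the space is normable (Theorem 12).

## 2. Preliminary notions

All spaces are real. Until Section 6, $X$ is a Banach space with closed unit ball $U_X$. We write $\Gamma(X)$ for the class of proper, convex, lower semicontinuous (l.s.c.) functions on $X$, and $[f\le\lambda]$ for a sublevel set. The letters $D$ and $E$ keep the meaning given above.

For an arbitrary set $C$, the *intrinsic core* ${}^iC$ consists of the points $x\in C$ such that, for each $y\in\operatorname{aff}C$, one has $(1-\lambda)x+\lambda y\in C$ when $|\lambda|$ is small. We put ${}^{ic}C={}^iC$ if $\operatorname{aff}C$ is closed, and ${}^{ic}C=\emptyset$ otherwise.

Let $M$ be a linear subspace. A set $S$ is *linearly independent modulo* $M$ if no nontrivial linear combination of distinct points of $S$ lies in $M$. The *dimension of $S$ modulo $M$* is the algebraic dimension of $(M+\operatorname{span}S)/M$.

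For $f_0\in\Gamma(X)$, let $\mathscr U(f_0)$ be the set of those $f\in\Gamma(X)$ for which $f_0-c\le f\le f_0+c$ with some $c\in\mathbf R$. These functions have a common domain. The supremum distance $d$ on that domain makes $\mathscr U(f_0)$ a complete metric space.

We call $f\in\Gamma(X)$ *line-free* if $\operatorname{epi}f$ contains no line. Equivalently, there are no $v\ne0$ and $\alpha\in\mathbf R$ with

$$f(x+tv)=f(x)+t\alpha\qquad(x\in X,\ t\in\mathbf R).\tag{2}$$

A bounded convex function on $\mathbf R$ is constant, so either all members of $\mathscr U(f_0)$ are line-free or none is.

We use two classical facts freely. First, $\operatorname{dom}\partial f$ is dense in $\operatorname{dom}f$ for $f\in\Gamma(X)$ [4]. Second, conjugation is an order-reversing bijection from $\Gamma(X)$ onto the proper weak\* l.s.c. convex functions on $X^*$, and $x^*\in\partial f(x)$ if and only if $x\in\partial f^*(x^*)$.

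The result whose limits we study is the following.

PROPOSITION 1 ([17, Proposition 11 and Theorem 10 (viii)]). *If $X$ is a Banach space and $f,g\in\Gamma(X)$, then ${}^{ic}E={}^{ic}D$. In particular, ${}^{ic}E$ is convex, and $0\in{}^{ic}E$ implies* (1).

It gives the first of two obstructions to linear independence.

PROPOSITION 2. *Let $f\in\Gamma(X)$ have more than one point in its domain. If $\operatorname{dom}\partial f$ is linearly independent, then $\operatorname{aff}(\operatorname{dom}f)$ is not closed and $f$ is line-free.*

PROOF. Choose distinct $a,b\in\operatorname{dom}\partial f$. Suppose that $\operatorname{aff}(\operatorname{dom}f)$ is closed, and take $g=f$. Then $D$ is convex and symmetric with closed span, so $0\in{}^{ic}D={}^{ic}E$. Hence $t(a-b)=a'-b'$ for some $t\in(0,1)$ and $a',b'\in\operatorname{dom}\partial f$. This contradicts independence. If (2) holds, then $\operatorname{dom}\partial f$ contains the line $a+\mathbf Rv$, which is again impossible. ∎

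If $\operatorname{dom}f$ is $\sigma$-compact, so is its affine hull. By Baire's theorem, this hull is then closed exactly when it is finite-dimensional. We also need two standard properties of such functions.

PROPOSITION 3. *Let $f\in\Gamma(X)$ have $\sigma$-compact domain.*

(i) *The sets $[f\le k]\cap kU_X$, $k>0$, are compact.*

(ii) *If $x^*\in\partial f(x)$, and there is no ray from $x$ on which $f$ is finite and affine, then $f-x^*$ has compact sublevel sets.*

PROOF. (i) The set $\operatorname{epi}f$ is closed and $\sigma$-compact. By Baire's theorem, one of its points has a compact relative neighborhood. By convexity, a homothety centered at this point takes any given bounded subset of $\operatorname{epi}f$ into that neighborhood. So closed bounded subsets of $\operatorname{epi}f$ are compact, and (i) follows.

(ii) A nonempty sublevel set $L$ of $f-x^*$ contains $x$, and its closed bounded subsets are compact by (i). Suppose that $x_j\in L$ and $\|x_j-x\|\to\infty$. Put $v_j=(x_j-x)/\|x_j-x\|$. Since $x+v_j\in L$ for large $j$, a subsequence of $(v_j)$ converges to a unit vector $v$. Then $x+tv\in L$ for all $t\ge0$. On this ray $f-x^*$ is convex, bounded above and minimal at $x$. It is therefore constant there, a contradiction. ∎

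REMARK 1. Proposition 1 extends results on ordinary interiors due to Attouch and Théra [2] and Simons [15]. Rockafellar [14, p. 218] showed that $\operatorname{dom}\partial f$ need not be convex, and Moffat, Moursi and Wang [11] give many further examples. These examples are finite-dimensional, so the missing points lie on the relative boundary of $\operatorname{dom}f$.

## 3. Uniform perturbations

The next operation will be used both on $X$ and on $X^*$.

PROPOSITION 4. *Let $Y$ be a Banach space and $h\in\Gamma(Y)$. Let $(u_n)$ be a bounded sequence in $Y^*$ and $(c_n)$ a summable sequence of positive numbers. Define*

$$\tilde h(y)=\log\Big(e^{h(y)}+\sum_n c_ne^{\langle y,u_n\rangle}\Big).$$

*Then:*

(i) *$\tilde h\in\Gamma(Y)$, $\operatorname{dom}\tilde h=\operatorname{dom}h$, and $h\le\tilde h\le h+\sum_nc_ne^{h^*(u_n)}$;*

(ii) *if the functionals $u_n-u_m$ separate the points of $Y$, then $\tilde h$ is strictly convex on its domain;*

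(iii) *for $y\in\operatorname{dom}h$,*

$$e^{\tilde h(y)}\,\partial\tilde h(y)=e^{h(y)}\,\partial h(y)+\sum_nc_ne^{\langle y,u_n\rangle}u_n .$$

PROOF. The function $r(y)=\sum_nc_ne^{\langle y,u_n\rangle}$ is finite and differentiable, and $r'(y)$ is the series in (iii). So $\tilde h$ is l.s.c. and has the same domain as $h$. The upper bound in (i) follows from $\langle y,u_n\rangle\le h(y)+h^*(u_n)$ and $\log(1+s)\le s$.

For $y,z\in\operatorname{dom}h$ and $t\in(0,1)$, the convexity of $h$ and Hölder's inequality give

$$
\begin{aligned}
e^{\tilde h((1-t)y+tz)}&\le\big(e^{h(y)}\big)^{1-t}\big(e^{h(z)}\big)^t+\sum_n\big(c_ne^{\langle y,u_n\rangle}\big)^{1-t}\big(c_ne^{\langle z,u_n\rangle}\big)^t\\
&\le e^{(1-t)\tilde h(y)+t\tilde h(z)}.
\end{aligned}
$$

Equality in Hölder's inequality forces $\langle y-z,u_n\rangle$ to be independent of $n$. This proves (i) and (ii).

For (iii) it suffices to check that the directional derivatives satisfy

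$$e^{\tilde h(y)}\tilde h'(y;v)=e^{h(y)}h'(y;v)+\langle v,r'(y)\rangle\qquad(v\in Y).$$

If $h(y+tv)=\infty$ for all $t>0$, both sides are $+\infty$. Otherwise $h(y+tv)\to h(y)$ as $t\downarrow0$. The identity then follows from the mean value theorem for $(a,b)\mapsto\log(e^a+b)$, including when $h'(y;v)=-\infty$. ∎

PROPOSITION 5. *Let $X$ be separable, $f_0\in\Gamma(X)$ line-free and $\varepsilon>0$. There is $f_1\in\Gamma(X)$, strictly convex on its domain, such that $f_0\le f_1\le f_0+\varepsilon$ and $\operatorname{dom}\partial f_1=\operatorname{dom}\partial f_0$.*

PROOF. Fix $u_0\in\operatorname{dom}f_0^*$. If $\langle v,u-u_0\rangle=0$ for all $u\in\operatorname{dom}f_0^*$, then the biconjugate formula shows that $f_0$ satisfies (2) with $\alpha=\langle v,u_0\rangle$. Hence $v=0$.

Thus the open sets $\{v\mid\langle v,u-u_0\rangle\ne0\}$, $u\in\operatorname{dom}f_0^*$, cover $X\setminus\{0\}$. Countably many of them, given by $u_1,u_2,\dots$, already cover it. Moving each $u_n$ toward $u_0$, we may assume that $(u_n)_{n\ge0}$ is bounded. Now apply Proposition 4 with $\sum_nc_ne^{f_0^*(u_n)}\le\varepsilon$. ∎

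The second perturbation makes the domain of the subdifferential small.

PROPOSITION 6. *Let $X$ be separable, $f_0\in\Gamma(X)$ line-free with $\sigma$-compact domain, and $\varepsilon\in(0,1)$. There is $f_1\in\Gamma(X)$ such that $f_0\le f_1\le f_0+\varepsilon$ and $\operatorname{dom}\partial f_1$ lies in the convex hull of a countable set.*

PROOF. The strictly convex function supplied by Proposition 5 has a subgradient $u$ at some point. Proposition 3 (ii) applies to that function, and it follows that $f_0-u$ has compact sublevel sets too. After subtracting a continuous affine function, we may therefore assume that $f_0$ has compact sublevel sets and $\min f_0=0$.

For $\delta\in(0,1)$, the function $s\mapsto s+\delta e^{-s}$ is convex, increasing and $1$-Lipschitz on $[0,\infty)$. Hence

$$g_\delta=f_0+\delta e^{-f_0}\in\Gamma(X).$$

For each integer $k\ge1$, the set $\{(z,s)\mid f_0(z)\le s\le k\}$ is compact. So there is a finite set $F_k\subset[f_0\le k]$ such that every $z\in[f_0\le k]$ admits $w\in F_k$ with

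$$\|w-z\|\le k^{-2},\qquad f_0(w)\le f_0(z)+k^{-2}.\tag{3}$$

Define

$$\varphi(x^*)=\sup\Big\{\langle w,x^*\rangle-g_\varepsilon(w)+\frac{\varepsilon}{2k}e^{-f_0(w)}\ \Big|\ k\ge1,\ w\in F_k\Big\}.\tag{4}$$

Clearly $\varphi\le g_{\varepsilon/2}^*$. If $z\in\operatorname{dom}f_0$ and $k\ge f_0(z)$, then the term of (4) supplied by (3) is at least

$$\langle z,x^*\rangle-g_\varepsilon(z)-\frac{\|x^*\|+1}{k^2}+\frac{\varepsilon}{2k}e^{-f_0(z)-1}.$$

Taking $k$ large gives the strict inequality

$$\varphi(x^*)>\langle z,x^*\rangle-g_\varepsilon(z)\qquad(z\in\operatorname{dom}f_0,\ x^*\in X^*).\tag{5}$$

Thus $g_\varepsilon^*\le\varphi\le g_{\varepsilon/2}^*$. Consequently $\varphi=f_1^*$ for some $f_1\in\Gamma(X)$ with $g_{\varepsilon/2}\le f_1\le g_\varepsilon$.

There is no ray on which $f_1$ is finite and affine. Indeed, on such a ray $f_0-f_1$ would be convex and negative, hence nonincreasing. But $|f_0-f_1|\le\varepsilon e^{-f_0}$, and this tends to $0$ along the ray.

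Now let $x^*\in\partial f_1(x)$. By Proposition 3 (ii), $f_1-x^*$ has compact sublevel sets, and so does $g_\varepsilon-x^*$. The supremum defining $g_\varepsilon^*(x^*)$ is therefore attained, and (5) gives $g_\varepsilon^*(x^*)<\varphi(x^*)$. Moreover, a function in $\Gamma(X)$ with bounded sublevel sets is bounded below by $a\|\cdot\|-b$ for some $a,b>0$. Hence $g_\varepsilon^*$ is bounded above near $x^*$, and so it is norm continuous at $x^*$.

It follows that, for some integer $j$, we have $g_\varepsilon^*+\varepsilon/j<\varphi$ on a norm neighborhood of $x^*$. Every term of (4) with $k>j$ is at most $g_\varepsilon^*+\varepsilon/j$. On this neighborhood, then, $\varphi$ is the maximum of the finitely many terms with $k\le j$. Therefore

$$x\in\partial\varphi(x^*)\subset\operatorname{conv}(F_1\cup\dots\cup F_j).\qquad∎$$

REMARK 2. Adding small positive amounts to make a supremum locally finite is a familiar device in polyhedral approximation; see Deville, Fonf and Hájek [5]. The terms $e^{-f_0}$ above serve to exclude affine rays. For uniform approximation of convex functions on $\mathbf R^n$, and the obstruction caused by lines, see Azagra [3].

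## 4. Linearly independent domains

PROPOSITION 7. *Let $X$ be separable and $M$ an $F_\sigma$ linear subspace. Let $C$ be a bounded closed convex set of infinite dimension modulo $M$. There are a dense sequence $(w_n)_{n\ge1}$ in $C$ and a summable sequence of positive numbers $(c_n)_{n\ge1}$ such that*

$$\sum_na_nc_nw_n\notin M\qquad\text{for every }a\in\ell^\infty\setminus\{0\}.\tag{6}$$

*In particular, the dimension of $C$ modulo $M$ is uncountable.*

PROOF. By convexity, every nonempty relatively open subset of $C$ has the same span as $C$. Running through a countable base of $C$, we can therefore choose a dense sequence $(w_n)$ with $w_n\notin M+\operatorname{span}\{w_1,\dots,w_{n-1}\}$.

Write $M$ as an increasing union of nonempty closed sets $M_k$. Once $c_1,\dots,c_k>0$ have been chosen, the compact set

$$A_k=\Big\{\sum_{n\le k}a_nc_nw_n\ \Big|\ \tfrac12\le\max_{n\le k}|a_n|\le1\Big\}$$

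is disjoint from $M$. It thus has distance $\delta_k>0$ from $M_k$. Choose the $c_n$ successively so that $c_n\le2^{-n}$ and $c_n\|w_n\|\le2^{-n}\delta_k$ for all $k<n$.

Let $\|a\|_\infty=1$. For all large $k$, the $k$th partial sum in (6) belongs to $A_k$, and the remainder has norm less than $\delta_k$. So the sum lies outside $M_k$ for all large $k$. This proves (6).

Splitting $a$ into its positive and negative parts shows that the sums in (6) belong to $\operatorname{span}C$. Hence $\ell^\infty$ embeds linearly in $(M+\operatorname{span}C)/M$. ∎

For $f\in\Gamma(X)$ and $z\in\operatorname{dom}f$, the set

$$C=[f\le f(z)+1]\cap(z+U_X)\tag{7}$$

is bounded, closed and convex, and $\operatorname{aff}C=\operatorname{aff}(\operatorname{dom}f)$. So the last assertion of Proposition 7 also holds for $\operatorname{dom}f$ in place of $C$.

THEOREM 8. *Let $X$ be a separable Banach space and $f_0\in\Gamma(X)$ a line-free function. Let $M$ be an $F_\sigma$ linear subspace modulo which $\operatorname{dom}f_0$ has infinite dimension. Assume one of the following:*

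(i) $\operatorname{dom}\partial f_0\subset M$;

(ii) *$\operatorname{dom}f_0$ is $\sigma$-compact.*

*Then for every $\varepsilon>0$ there is $f\in\mathscr U(f_0)$ such that $d(f,f_0)\le\varepsilon$ and $\operatorname{dom}\partial f$ is linearly independent modulo $M$.*

PROOF. Assume (i). By Proposition 5, there is a strictly convex $f_1\in\Gamma(X)$ with $f_0\le f_1\le f_0+\varepsilon$ and $\operatorname{dom}\partial f_1\subset M$. Form the set $C$ of (7) for $f_1$, and take $(w_n)$ and $(c_n)$ from Proposition 7. The function $f_1$ is bounded above on $C$. After multiplying all the $c_n$ by one constant, we may thus assume that $\sum_nc_ne^{f_1(w_n)}\le\varepsilon$. Put

$$\varphi(x^*)=\log\Big(e^{f_1^*(x^*)}+\sum_nc_ne^{\langle w_n,x^*\rangle}\Big).$$

This function is weak\* l.s.c., because all the summands are nonnegative and weak\* l.s.c. By Proposition 4 with $Y=X^*$, it is convex and satisfies $f_1^*\le\varphi\le f_1^*+\varepsilon$. Hence $\varphi=f^*$ for some $f\in\Gamma(X)$ with $f_1-\varepsilon\le f\le f_1$. In particular, $d(f,f_0)\le\varepsilon$.

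Let $x_1,\dots,x_m$ be distinct points of $\operatorname{dom}\partial f$, and choose $x_i^*\in\partial f(x_i)$. Proposition 4 (iii) gives

$$e^{\varphi(x_i^*)}x_i=e^{f_1^*(x_i^*)}y_i+\sum_nc_ne^{\langle w_n,x_i^*\rangle}w_n\tag{8}$$

with $y_i\in\partial f_1^*(x_i^*)\subset X^{**}$. The other terms of (8) belong to $X$, so $y_i\in X$. Therefore $x_i^*\in\partial f_1(y_i)$. Thus $y_i\in M$, and $y_i$ is the unique minimizer of $f_1-x_i^*$.

We claim that $x_i^*-x_j^*$ is not constant on $C$ when $i\ne j$. Otherwise it equals a constant $\gamma$ on $\operatorname{dom}f_1$. Then $y_i=y_j$, and replacing $x_j^*$ by $x_i^*$ multiplies every exponential in (8) by $e^\gamma$. This gives $x_i=x_j$, which proves the claim.

A convex set cannot be covered by finitely many hyperplanes none of which contains it. Applying this to $C-C$, we obtain $p,q\in C$ for which the numbers $\lambda_i=\langle q-p,x_i^*\rangle$ are distinct.

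Suppose now that $\sum_i\alpha_ix_i\in M$, and set

$$\psi(w)=\sum_{i=1}^m\alpha_ie^{-\varphi(x_i^*)}e^{\langle w,x_i^*\rangle}.$$

By (8), $\sum_n\psi(w_n)c_nw_n\in M$. The sequence $(\psi(w_n))$ is bounded, so it vanishes by (6). By continuity, $\psi=0$ on $C$. In particular,

$$\sum_{i=1}^m\alpha_ie^{\langle p,x_i^*\rangle-\varphi(x_i^*)}e^{\lambda_it}=0\qquad(0\le t\le1).$$

Exponentials with distinct exponents are linearly independent on an interval. Hence all the $\alpha_i$ vanish.

Assume (ii). Take $f_1$ from Proposition 6 with $d(f_1,f_0)\le\varepsilon/2$, and put $M'=M+\operatorname{span}(\operatorname{dom}\partial f_1)$. The second summand has at most countable dimension, so it is $\sigma$-compact and $M'$ is $F_\sigma$. The dimension of $\operatorname{dom}f_1=\operatorname{dom}f_0$ modulo $M$ is uncountable, so its dimension modulo $M'$ is infinite. Now apply case (i) to $f_1$, $M'$ and $\varepsilon/2$. ∎

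Case (i) requires no compactness. It covers $f_0(x)=\|A^{1/2}x\|^2$ for every injective, nonnegative, unbounded self-adjoint operator $A$ on a separable Hilbert space, with $M$ the domain of $A$. It also covers the entropy $\int_0^1x\log x$ on the positive cone of $L^1(0,1)$, with $M=L^\infty(0,1)$.

For $\sigma$-compact domains, the two obstructions in Proposition 2 are the only ones.

THEOREM 9. *Let $X$ be a separable Banach space. Let $f_0\in\Gamma(X)$ have a $\sigma$-compact domain with more than one point. The following are equivalent:*

(i) *$\operatorname{aff}(\operatorname{dom}f_0)$ is not closed and $f_0$ is line-free;*

(ii) *$\operatorname{dom}\partial f$ is linearly independent for some $f\in\mathscr U(f_0)$;*

(iii) *the functions $f$ with $\operatorname{dom}\partial f$ linearly independent form a dense $G_\delta$ subset of $\mathscr U(f_0)$.*

PROOF. Clearly (iii) implies (ii), and Proposition 2 shows that (ii) implies (i).

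Assume (i). Then every member of $\mathscr U(f_0)$ satisfies the hypotheses of Theorem 8 (ii) with $M=\{0\}$. This gives the density in (iii).

For $k\ge1$, put

$$S_k(f)=\{x\in kU_X\mid f(x)\le f(z)+k\|z-x\|\ \text{ for all }z\in X\}.$$

The sum rule, applied with the continuous function $k\|\cdot-x\|$, shows that $\operatorname{dom}\partial f$ is the increasing union of these sets.

Suppose that $f_j\to f$ in $\mathscr U(f_0)$ and $x_j\in S_k(f_j)$. Fixing $z\in\operatorname{dom}f$, we see that $(f(x_j))$ is bounded above. By Proposition 3 (i), a subsequence of $(x_j)$ converges. Its limit belongs to $S_k(f)$, by lower semicontinuity. In particular, each $S_k(f)$ is compact.

Let $\mathscr F_{k,m}$ consist of those $f$ for which there are $x_1,\dots,x_m\in S_k(f)$, at mutual distances at least $1/k$, and scalars $\alpha_i$ with

$$\sum_i|\alpha_i|=1,\qquad\sum_i\alpha_ix_i=0.$$

Passing to subsequences as above shows that $\mathscr F_{k,m}$ is closed. The set in (iii) is the complement of $\bigcup_{k,m}\mathscr F_{k,m}$. ∎

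For example, let $X=L^2(0,1)$ and $f_0(x)=\int_0^1|x'|^2$, with domain $H_0^1$. Then $\operatorname{dom}\partial f_0=H^2\cap H_0^1$ is a linear space. Yet for a generic $f\in\mathscr U(f_0)$ the set $\operatorname{dom}\partial f$, which is also the range of the proximal mapping of $f$, is a dense linearly independent subset of $L^2(0,1)$.

REMARK 3. The closest results known to us concern norm-attaining functionals, which form the range of the subdifferential of the indicator of $U_X$. Rmoutil [13] showed that for the space of Read [12] this set contains no two-dimensional subspace. Kadets, López, Martín and Werner [9] obtained such norms on many nonreflexive spaces. Martín [10] constructed a space for which the set meets each two-dimensional subspace in at most two lines.

We take from [12] and [9] the idea of adding a rapidly convergent series, built on a dense sequence, whose coefficients can be recovered modulo a given subspace. Selection arguments like Proposition 7 go back to Erdős and Straus [7]. In Theorem 8 the exponential coefficients exclude linear relations of every length, and the space may be a Hilbert space.

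## 5. The difference of the domains

We return to the sets $D$ and $E$.

THEOREM 10. *Let $X$ be an infinite-dimensional separable Banach space.*

(i) *Let $f_0,g_0\in\Gamma(X)$ be line-free, with $\sigma$-compact domains of infinite dimension. For $(f,g)$ in a dense $G_\delta$ subset of $\mathscr U(f_0)\times\mathscr U(g_0)$, the sets $\operatorname{dom}\partial f$ and $\operatorname{dom}\partial g$ are disjoint and their union is linearly independent. For such pairs, $0\notin E$ and $E$ contains no three distinct collinear points.*

(ii) *There are $f,g\in\Gamma(X)$ with these properties such that $\operatorname{dom}f=\operatorname{dom}g$ is a dense linear subspace. Thus $0\in{}^iD=D$, whereas ${}^iE=\emptyset$. The functions can be chosen so that*

$$(f+g)^*(x^*)<f^*(x^*-y^*)+g^*(y^*)\qquad\text{for all }x^*,y^*\in X^*.\tag{9}$$

PROOF. (i) The pairs in question form a $G_\delta$ set, by the argument for Theorem 9. One now takes a $1/k$-separated family in each of $S_k(f)$ and $S_k(g)$, with a joint normalized linear relation.

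All pairs in the product satisfy the hypotheses, so for density it suffices to approximate $(f_0,g_0)$. Let $M_0$ be spanned by a countably infinite independent subset of $\operatorname{dom}f_0$. The set $\operatorname{dom}g_0$ has uncountable dimension, hence infinite dimension modulo $M_0$. Theorem 8 gives $g$ close to $g_0$ with $\operatorname{dom}\partial g$ independent modulo $M_0$.

The subspace $M=\operatorname{span}(\operatorname{dom}\partial g)$ is $\sigma$-compact, because the sets $S_k(g)$ are compact. Since $M\cap M_0=\{0\}$, the set $\operatorname{dom}f_0$ has infinite dimension modulo $M$. Theorem 8 now gives $f$ close to $f_0$ with $\operatorname{dom}\partial f$ independent modulo $M$. This proves density.

Disjointness means that $0\notin E$. Suppose that three distinct points $a_i-b_i$ are collinear, where $a_i\in\operatorname{dom}\partial f$ and $b_i\in\operatorname{dom}\partial g$. Then $\sum_{i=1}^3\lambda_i(a_i-b_i)=0$ with every $\lambda_i\ne0$. By independence, no point occurs exactly once among $a_1,a_2,a_3$, so these three points coincide. The same holds for $b_1,b_2,b_3$, a contradiction.

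(ii) Let $K$ be the closed absolutely convex hull of a null sequence with dense span. Then $K$ is compact. Apply (i) with $f_0=g_0=p_K^2$, where $p_K$ is the Minkowski functional of $K$. The common domain is $\operatorname{span}K$. The set $E$ is infinite and contains no segment, so ${}^iE=\emptyset$.

For each $x^*$, the function $f+g-x^*$ has compact sublevel sets, and hence a minimizer $x$. Equality in place of (9) would give $x^*-y^*\in\partial f(x)$ and $y^*\in\partial g(x)$. This contradicts $0\notin E$. ∎

Even when ${}^iE$ is nonempty, it need not be convex. This follows from the next example, with $g$ the indicator of $\{0\}$. We write $c_{00}$ for the space of finitely supported sequences.

PROPOSITION 11. *On $\ell^2$, let $p(x)=\sum_nn^2|x_n|$ and*

$$f(x)=\begin{cases}p(x)^2+\sum_nnx_n&\text{if }p(x)<\infty,\\ \infty&\text{otherwise.}\end{cases}$$

*Then $f\in\Gamma(\ell^2)$ and ${}^i(\operatorname{dom}\partial f)=\operatorname{dom}\partial f=c_{00}\setminus\{0\}$.*

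PROOF. Since $f\ge p^2-p$, every sublevel set of $f$ lies in a sublevel set of $p$. The function $p$ is l.s.c., and $\sum_nnx_n$ converges uniformly on each of its sublevel sets. So $f\in\Gamma(\ell^2)$.

If $y\in\partial f(x)$, testing in the coordinate directions gives

$$y_n=n+2p(x)n^2s_n,\qquad|s_n|\le1,\qquad s_nx_n=|x_n|.\tag{10}$$

If $x=0$, or if $x$ has infinite support, then (10) makes $y$ unbounded, which is impossible.

If $x\in c_{00}\setminus\{0\}$, we can satisfy (10) with $s_n=-1/(2np(x))$ for large $n$. Then $y\in c_{00}$. It is a subgradient because

$$p(z)^2-p(x)^2\ge2p(x)\sum_nn^2s_n(z_n-x_n)\qquad(z\in\operatorname{dom}f).$$

Finally, $c_{00}\setminus\{0\}$ is clearly its own intrinsic core. ∎

REMARK 4. It is well known that $0\in{}^iD$ does not imply (1); see Gowda and Teboulle [8]. Theorem 10 and Proposition 11 concern the two geometric assertions of Proposition 1, the equality and the convexity. Both fail when ${}^{ic}$ is replaced by ${}^i$.

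REMARK 5. In a nonseparable space, a nonclosed affine hull does not by itself allow linear independence. Let $N$ be a Hilbert space with an orthonormal basis split into sets $I$ and $J$, where $|I|>\mathfrak c$ and $|J|>\mathfrak c^{|I|}$. Let $f\in\Gamma(N\times\ell^2)$ be any function with domain $N\times\operatorname{dom}p$, where $p$ is as above.

Apply Proposition 1 with $g$ the indicator of $\{0\}\times\ell^2$. For each $a\in N$ we obtain a point $(a,s(a))\in\operatorname{dom}\partial f$. By counting, there are distinct $b,b'\in J$ with $s(\cdot+b)=s(\cdot+b')$ on $I$. There are then distinct $a,a'\in I$ with $s(a+b)=s(a'+b)$. The four points lying over $a+b$, $a+b'$, $a'+b$ and $a'+b'$ form a parallelogram.

For separable $X$, we do not know whether every domain with nonclosed affine hull is also the domain of some $f\in\Gamma(X)$ with $\operatorname{dom}\partial f$ linearly independent.

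## 6. Fréchet spaces

We use Eidelheit's theorem [6]: every non-normable Fréchet space admits a continuous linear surjection onto the product space $\omega=\mathbf R^{\mathbf N}$. The dual of $\omega$ is $c_{00}$.

THEOREM 12. *Let $X$ be a non-normable Fréchet space.*

(i) *For every $m\ge1$ there is a continuous linear surjection $P:X\to\mathbf R^m$ with the following property. For each $F_\sigma$ set $S\subset\mathbf R^m$, there are $f,g\in\Gamma(X)$ with $D=X$ and $E=P^{-1}(S)$.*

(ii) *There are $f,g\in\Gamma(X)$ such that $E$ is a closed linear hyperplane, the left side of* (1) *equals $0$, and the right side equals $-1$.*

*Consequently, each of the three assertions of Proposition 1, required for all $f,g\in\Gamma(X)$, characterizes the normable spaces among Fréchet spaces.*

PROOF. Let $Q:X\to\mathbf R^m\times\omega$ be a continuous linear surjection, and let $P$ be its first component. If $h\in\Gamma(\mathbf R^m\times\omega)$, then every subgradient of $h\circ Q$ vanishes on $\ker Q$. Since $Q$ is open, such a subgradient factors continuously through $Q$. Thus

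$$\operatorname{dom}\partial(h\circ Q)=Q^{-1}(\operatorname{dom}\partial h).$$

The same factorization applies to the elements of $\operatorname{dom}(h\circ Q)^*$, so composition with $Q$ preserves both sides of (1). We may therefore work on $\mathbf R^m\times\omega$.

Put $T=[1,\infty)^{\mathbf N}$. In both parts we take

$$f(s,t)=\theta(s)+\sum_{n\ge1}\frac{r_n(s)}{t_n}\quad(t\in T),\qquad f(s,t)=\infty\quad(t\notin T),$$

with $r_n\ge0$. If $(s^*,t^*)\in\partial f(s,t)$, then increasing $t_n$ shows that $t_n^*\le-r_n(s)/t_n^2$. Since $t^*\in c_{00}$,

$$(s,t)\in\operatorname{dom}\partial f\ \Longrightarrow\ r_n(s)=0\text{ for all large }n.\tag{11}$$

(i) Write $S$ as an increasing union of closed sets $S_n$. Summing bump functions, choose a smooth $\rho_n\ge0$ with zero set $S_n$, such that $\rho_n$ and its first two derivatives have norm at most $2^{-n}$. Set $\theta(s)=|s|^2$ and $r_n=\rho_n^2$.

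For $t_n\ge1$, the second derivative of $\rho_n(s)^2/t_n$ in a direction $(\sigma,\tau)\in\mathbf R^m\times\mathbf R$ is

$$\frac2{t_n}\Big(\rho_n'(s)\sigma-\frac{\rho_n(s)\tau}{t_n}\Big)^2+\frac{2\rho_n(s)}{t_n}\rho_n''(s)(\sigma,\sigma)\ \ge\ -2\cdot4^{-n}|\sigma|^2.$$

Hence the functions $f_j(s,t)=|s|^2+\sum_{n\le j}r_n(s)/t_n$ are convex and continuous on $\mathbf R^m\times T$. They increase to $f$ there. So $f$ is convex and l.s.c., with domain $\mathbf R^m\times T$.

If $s\in S_j$ and $t\in T$, then $f(s,t)=f_j(s,t)$. The gradient of $f_j$ at this point is finitely supported, and it is a subgradient of $f$. Together with (11), this gives $\operatorname{dom}\partial f=S\times T$. Taking for $g$ the indicator of $\{0\}\times\omega$, we obtain $D=\mathbf R^m\times\omega$ and $E=S\times\omega$.

(ii) Take $m=2$ and $r_n(s)=2^{-n}|s|^2$. Let $\theta(s)=\max\{-1,-\sqrt{s_1s_2}\}$ for $s_1,s_2\ge0$, and $\theta(s)=\infty$ otherwise. Each summand of $f$ is convex and l.s.c. on $\mathbf R^2\times T$, so $f\in\Gamma(\mathbf R^2\times\omega)$.

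We have $f(s,t)\ge-(s_1+s_2)/2$, with equality on $\{0\}\times T$. By (11), it follows that $\operatorname{dom}\partial f=\{0\}\times T$. Let $g$ be the indicator of $H=\{(s,t)\mid s_2=0\}$. Then $E=H$ and $\inf(f+g)=0$.

The conjugate $g^*$ vanishes on the multiples of the coordinate $s_2$ and is infinite elsewhere. So the dual problem is to maximize $\inf_{s,t}\,(f(s,t)+\lambda s_2)$ over $\lambda\in\mathbf R$. Take $s=(1/\delta,\delta)$, let all the $t_n$ tend to infinity, and then let $\delta\downarrow0$. This shows that each infimum is at most $-1$. Since $f\ge-1$, equality holds at $\lambda=0$.

For the last assertion, Proposition 1 covers the normable case. In the non-normable case, apply (i) with $m=1$ and $S=\mathbf R\setminus(-1,1)$. Then ${}^{ic}E$ is not convex, and it differs from ${}^{ic}D=X$. Part (ii) shows that $0\in{}^{ic}E$ does not imply (1). ∎

REMARK 6. Nowhere subdifferentiable l.s.c. convex functions were found by Brøndsted and Rockafellar [4] on a Fréchet space. Wachsmuth [16] gives a finite-valued one on an incomplete normed space. So it was known that $E$ can be empty outside Banach spaces. An empty $E$, however, says nothing about the sufficiency of $0\in{}^{ic}E$ or the convexity of ${}^{ic}E$. The function $\theta$ in part (ii) comes from a standard finite-dimensional duality gap. The added series preserves that gap and removes every subgradient over the points $s\ne0$.
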